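# Temporal Locality Determines the Regret of Edge Caching with Changing Miss Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cache sees the cost of an item only when it misses that item, and it can load the item only when a user requests it. Quan, Eryilmaz and Shroff found the optimal regret under these constraints for i.i.d. miss costs. We let the costs change arbitrarily and ask which request processes still allow fast learning. For Markov requests, the answer depends on one number $\rho$, the smallest lag-one correlation of the request stream restricted to a pair of items. When the cost range is wide enough, the minimax regret against the best static cache over $n$ slots is $\Theta(\log n)$ if $\rho>0$, $\Theta(\sqrt n)$ if $\rho=0$, and $\Theta((n/\log n)^{2/3})$ if $\rho<0$. Thus temporal locality makes logarithmic regret possible even against adversarial costs, and independent requests lie exactly on a phase boundary. For $\rho\ge0$, we determine the whole crossover, $\log(1+\rho\sqrt n)/\rho$. One policy attains it without knowing the request statistics or the horizon.**

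## I. Introduction

In the model of Quan, Eryilmaz and Shroff [1], a miss is cheap if an intermediate cache holds the item and expensive otherwise. The probability of an expensive miss is unknown but constant, and requests are independent. Their KL-LCB policy attains the optimal logarithmic regret.

The uncertainty in that model comes from upstream replacement and routing, which need not be stationary. If it drifts, the cache must keep evicting valuable items to check their costs, and it can undo an eviction only at a later request. The price of exploration then depends on the order in which requests arrive. This suggests the question: *for which request processes can a cache cheaply learn miss costs that change arbitrarily?*

We answer it for Markov requests with positive transition probabilities. Our contributions are as follows.

- We identify a locality index $\rho$, whose sign tells whether exchanging two equally valuable items back and forth lowers or raises the cost (Sections II and III).
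- We prove a regret lower bound for each sign of $\rho$, valid even if the request law is known (Section IV).
- We prove matching upper bounds (Section V). For $\rho\ge0$, our policy times its replacements by replaying run lengths that it has just observed. This turns locality into a saving that pays for exploration.

**Related Works:** Costs observed only on misses also appear in caching for language models [2], [3] and in weighted paging with unknown weights [4]. These works assume a fixed cost distribution for each item. Adversarial no-regret caching [5] allows arbitrary requests, but does not hide costs on hits.

For Markov requests with known costs, commute times were used in paging [6] and in the analysis of move-to-front [7]. Our index can be written in terms of them. The square-root bounds for adversarial Markov decision processes in [8] require uniform mixing, which fails here because a policy can freeze the cache.

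Bandits with switching costs have regret $\tilde\Theta(n^{2/3})$ [9], and Gan [10] recently found the exact logarithmic factor. We use these results as black boxes when $\rho<0$. Cesa-Bianchi et al. [11] classify the feedback graphs for which switching costs preserve square-root regret. Both [10] and [11] offset estimation variance by a saving gained from reacting to observed losses. Our saving comes from the order of requests, and it brings the regret below $\sqrt n$. The last step of our analysis is the self-bounding argument of [12], [13]. There the required gap is an assumption on the losses. Here the replacement rule creates it, for every cost sequence and every comparator.

## II. Problem Formulation

### A. System Model

There are unit-size items $1,\dots,N$ and a cache of capacity $1\le K<N$. The requests $R_t$ form a Markov chain, started from any state $R_0$. Its transition matrix $P$ has all entries at least $p_0>0$, and its stationary law is $p$.

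Let $S_t$ be the cache content when $R_t$ arrives. We require
$$S_1=\emptyset,\qquad S_{t+1}\subseteq S_t\cup\{R_t\},\qquad |S_{t+1}|\le K.$$
In particular, a policy may leave space unused.

We normalize the three service costs $c_0<c_1<c_2$ of [1] to $0<a<1$. A hit is then free. A miss on $i$ in slot $t$ costs $X_t(i)\in\{a,1\}$, with mean $\gamma_t(i)\in[a,1]$. The costs are independent of one another and of the requests. The table of means $\gamma$ is fixed in advance, but is *arbitrary* and unknown. A policy may randomize. It sees every request, and sees $X_t(R_t)$ only on a miss.

### B. Regret and Locality

As in [1], the benchmark is the best static cache:
$$Regret(n)=\mathbb E\sum_{t\le n}X_t(R_t)\mathbf 1(R_t\notin S_t)-\min_{|S|=K}\mathbb E\sum_{t\le n}X_t(R_t)\mathbf 1(R_t\notin S).$$
The minimax regret is $\mathcal R(n)=\inf\sup_\gamma Regret(n)$, where the infimum is over policies that may know $P$, $a$ and $n$.

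For $i\ne j$, delete all requests other than $i$ and $j$. What remains is a two-state Markov chain. Let $\alpha_{ij}\ge p_0$ be its probability of moving from $i$ to $j$. Its lag-one correlation, and the *locality index* of $P$, are
$$\rho_{ij}=1-\alpha_{ij}-\alpha_{ji},\qquad \rho=\min_{i\ne j}\rho_{ij}.$$
For example, the chain
$$P_{ij}=\rho\,\mathbf 1(i=j)+(1-\rho)p_j \tag{1}$$
has $\alpha_{ij}=(1-\rho)p_j/(p_i+p_j)$, so all its pairs have correlation $\rho$. Small negative values of $\rho$ are allowed in (1), and $\rho=0$ gives independent requests.

For $\rho\ge0$, define
$$\Lambda_\rho(n)=\frac{\log(1+\rho\sqrt n)}{\rho},\qquad \Lambda_0(n)=\sqrt n.$$
The symbols $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p_0$ and $a$. Note that $K<N\le1/p_0$.

## III. Motivations and Challenges

### A. Motivation: Replacements Can Be Profitable

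Take $N=2$, $K=1$, equal costs, and the chain (1) with $p=(1/2,1/2)$. A static cache misses half of the requests and observes only one item's cost. A cache that loads every missed item observes both costs, and misses a fraction $(1-\rho)/2$ of the requests. Comparing the two items is therefore profitable, free or costly according to the sign of $\rho$.

### B. Key Challenge: Sharing the Saving

When popularities differ, so do the waiting times for loading the two items. An exchange followed by its reversal can then add misses on one item and remove misses on the other. An adversary can make the first item the expensive one. We need a timing rule under which *neither* item suffers extra misses on average, and it must work without knowledge of $P$. We must also control the effect of moving misses between slots with different costs.

## IV. Regret Lower Bound

Let $p_{(1)}\ge\dots\ge p_{(N)}$ be the sorted popularities. If requests are independent and $a\ge p_{(K+1)}/p_{(K)}$, the $K$ most popular items are optimal for every cost table, and $\mathcal R(n)\le K$. A lower bound thus needs a wide enough cost range. Either of the following conditions suffices.

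- **(A)** $P$ is arbitrary and $a\le p_0^6/200$.
- **(B)** $P$ has the form (1), $a<p_{(K+1)}/p_{(K)}$, and $|\rho|\le\rho_0$ for a suitable $\rho_0(p,a)>0$. In this case constants may also depend on $p$.

Let $B_M(n)$ be the minimax regret of the $M$-armed bandit with oblivious losses in $[0,1]$ and a unit charge per switch. For fixed $M\ge2$, it is $\Omega(n^{2/3}/\log n)$ by [9], and $\Theta((n/\log n)^{2/3})$ by [10, Theorem 1].

**Theorem 1.** *Under (A) or (B),*
$$\mathcal R(n)\ge\begin{cases}c\,\Lambda_\rho(n)-C,&\rho\ge0,\\ c\,|\rho|\,B_2(n)-C,&\rho<0.\end{cases}$$

The proof is in Appendix A. It makes two items compete for the last cache position, and shows that each replacement between them changes the expected cost by an amount proportional to $-\rho$.

## V. Order-Optimal Edge Caching Policy

### A. Run-Replay Policy

**Epochs.** An epoch starts just after a request for item 1. A fresh fair coin decides whether the smaller or the larger index is the *leader* of each pair. For a pair with leader $i$ and follower $j$, consider the epoch's requests for these two items only. Let $G$ be the length of the first run of $i$'s. Define two positions in the epoch:

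- $\sigma_{ij}$ is the position of the $2G$-th request for $i$.
- $\sigma_{ji}$ is the position of the request for $j$ that ends the second run of $i$'s.

Both can be recognized online. The epoch ends at the first request for item 1 strictly after all these positions, over all pairs. Its length is denoted by $T$. Epochs do not depend on the cache content.

**Moves.** We describe a full cache by the set $H$ of its $N-K$ absent items. To *move from $H$ to $H'$* during an epoch, match $H\setminus H'$ with $H'\setminus H$ in increasing order. If $i\in H\setminus H'$ is matched with $j$, load $i$ and evict $j$ at position $\sigma_{ij}$. This is feasible because the request at $\sigma_{ij}$ is for $i$, whichever item leads.

**Targets.** Let $\mathcal X=\{x\in[0,1]^N:\sum_ix(i)=N-K\}$. For $x\in\mathcal X\cap(0,1)^N$, Sampford's distribution on $(N-K)$-sets is
$$\mu_x(H)\propto\Big(\sum_{i\in H}(1-x(i))\Big)\prod_{i\in H}\frac{x(i)}{1-x(i)}. \tag{2}$$
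It satisfies $\mathbb P[i\in H]=x(i)$ [14]. Given cost estimates $z_1,\dots,z_{r-1}$, set
$$x_r=\arg\min_{x\in\mathcal X}\Big\{\sum_{s<r}\langle z_s,x\rangle-\sqrt r\,V(x)\Big\},\qquad V(x)=\sum_i\sqrt{x(i)(1-x(i))}. \tag{3}$$
The minimizer is unique and lies in $(0,1)^N$, since $V$ is strictly concave with infinite boundary slopes.

**Algorithm 1: Run-Replay Policy**

1. Draw $H_1\sim\mu_{x_1}$, and load each item outside $H_1$ at its first request. Wait until all items have been requested, and then for a request for item 1. Call that slot $\tau_1$.
2. For $r=1,2,\dots$, play a round of two epochs.
   - *Learning epoch.* Draw $H'_r\sim\mu_{x_r}$ afresh and move from $H_r$ to $H'_r$. Let $z_r(i)$ be the cost paid on item $i$ in this epoch, divided by $x_r(i)$.
   - *Linking epoch.* Draw $H_{r+1}\sim\mu_{x_{r+1}}$ and move from $H'_r$ to $H_{r+1}$. Discard the costs observed in this epoch. Call its last slot $\tau_{r+1}$.

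### B. Regret Upper Bound and Order Optimality

**Theorem 2.** *Let $a\in(0,1)$ be arbitrary.*

1. *If $\rho\ge0$, Algorithm 1 has $Regret(n)\le C\Lambda_\rho(n)$ for all $n$ and all cost tables.*
2. *For every $P$, we have $\mathcal R(n)\le K(B_M(n)+1)$, where $M=\binom NK$.*

Together with Theorem 1 and [10], this gives the classification.

**Corollary 1.** *Fix $P$, $K$ and $a$ satisfying (A) or (B). As $n\to\infty$,*
$$\mathcal R(n)=\begin{cases}\Theta(\log n),&\rho>0,\\ \Theta(\sqrt n),&\rho=0,\\ \Theta\big((n/\log n)^{2/3}\big),&\rho<0.\end{cases}$$

For $\rho\ge0$, the constants in the two theorems do not depend on $\rho$. Square-root growth therefore gives way to logarithmic growth at a horizon of order $1/\rho^2$.

### C. Proof of Theorem 2

We use three lemmas, proved in Appendices B–D. Let $n_i(s)$ be the number of requests for $i$ among the first $s$ positions of an epoch. Define
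$$\zeta_{ij}=n_i(\sigma_{ij})-n_i(\sigma_{ji}).$$
This is the number of misses on $i$ caused by the delay in loading it, less the number avoided by the delay in evicting it.

**Lemma 1.** *The epochs are i.i.d., $\mathbb P[T>s]\le Ce^{-cs}$, and $\mathbb E\zeta_{ij}=-\rho_{ij}/(2\alpha_{ij})$ for all $i\ne j$.*

Condition on the realized costs, and set $X_t(i)=0$ for $t>n$. This does not affect the first $n$ slots. Fix a static cache with absent set $H^*$, and define
$$J=\#\{r:\tau_r<n\}\le n,\qquad \Delta_r=\sum_{i\in H^*}(1-x_r(i)).$$
To measure how fast the targets move, put
$$\theta_r(i)=\log\frac{x_r(i)}{1-x_r(i)},\qquad d_r=\min\{1,\|\theta_{r+1}-\theta_r\|_1\},\qquad D=\mathbb E\sum_{r\le J}d_r.$$

**Lemma 2.** *If $\rho\ge0$, the expected regret against $H^*$ is at most*
$$2\,\mathbb E\sum_{r\le J}\langle x_r-\mathbf 1_{H^*},z_r\rangle-a\rho\,\mathbb E\sum_{r\le J}\Delta_r+C(1+D).$$

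The negative term acts like a gap in favor of $H^*$, although the costs need have no gap.

**Lemma 3.** *Both $\mathbb E\sum_{r\le J}\langle x_r-\mathbf 1_{H^*},z_r\rangle$ and $D$ are at most $C\,\mathbb E\sum_{r\le J}\sqrt{\Delta_r/r}+C\log(en)$.*

*Proof of Theorem 2.* By Lemmas 2 and 3, the regret against $H^*$ is at most
$$C\log(en)+\mathbb E\sum_{r\le J}\big(C\sqrt{\Delta_r/r}-a\rho\Delta_r\big).$$
Each summand is at most $C/\sqrt r$, since $\Delta_r\le N$. For $\rho>0$, maximizing over $\Delta_r$ also bounds it by $C/(\rho r)$. Hence the sum is at most
$$C\int_0^n\frac{dr}{\sqrt r+\rho r}=2C\Lambda_\rho(n).$$
Since $\Lambda_\rho(n)\ge\Lambda_1(n)\ge c\log(en)$, averaging over the costs proves part 1.

For part 2, run a bandit algorithm for unit switching costs. Its arms are the $K$-sets $S$, with losses $X_t(R_t)\mathbf 1(R_t\notin S)/K$. Given the requests and costs, these losses are oblivious. If $I_t$ is the chosen arm, use
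$$S_{t+1}=(S_t\cup\{R_t\})\cap I_{t+1}.$$
Since $S_t\subseteq I_t$, the loss of $I_t$ is always observed. While $I_t$ stays constant, each of its $K$ items is missed at most once. The caching cost is therefore at most $K$ times the sum of the bandit's loss, its number of switches, and one. ∎

## VI. Discussion and Generalization

### A. Unknown Sign of the Locality Index

If $n$ is known, one policy attains all three rates without knowing $P$. Run Algorithm 1 and sum each $\zeta_{ij}$ over the epochs. If some sum exceeds $n^{3/5}$, change permanently to the policy of Theorem 2, part 2.

The increments are i.i.d. with exponential tails. For $\rho\ge0$ their means are nonpositive, so Bernstein's inequality bounds the probability of a change by $Cne^{-cn^{1/5}}$. This adds $O(1)$ regret. For fixed $\rho<0$ some mean is positive, so the change occurs after $O(n^{3/5})$ slots in expectation. This adds a lower-order term.

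### B. Scope of the Results

The logarithmic bound is relative to the static benchmark. When $\rho>0$, dynamic policies can beat that benchmark near ties, and Algorithm 1 spends this advantage on exploration. We make no claim about regret against the best dynamic policy.

We have not optimized the dependence on $N$, $p_0$ or $a$, or on $|\rho|$ when $\rho<0$. Outside (A) and (B), the upper bounds hold but need not be tight.

## VII. Conclusion

When miss costs change arbitrarily, the order of the requests decides how hard they are to learn. Positive correlation in every pair gives logarithmic regret. With a wide cost range, one uncorrelated pair forces square-root regret, and one negatively correlated pair makes the problem as hard as a bandit with switching costs.

## Appendix A: Proof of Theorem 1

**Instances.** Relabel the items so that $\rho_{12}=\rho$. Call $K-1$ other items *heavy* and give them cost 1. Call the remaining items *light* and give them cost $a$. Under (B), take the heavy items to be the most popular ones, followed by items 1 and 2. For $i=1,2$, set
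$$\gamma_t(i)=\lambda\,\omega_t(i)/p_i,\qquad (1+\bar\epsilon)^{-1}\le\omega_t(i)\le1+\bar\epsilon.$$
The *value* of item $i$ in slot $t$ is $P_{R_{t-1},i}\,\gamma_t(i)$, the conditional expected saving from holding it.

We choose $\lambda$ and $\bar\epsilon$ so that the means of the pair lie in a fixed compact subinterval of $(a,1)$, and so that the values are separated. Specifically, light values are at most $l\ge0$, pair values lie in $[\underline\pi,\bar\pi]$, and heavy values are at least $h$. With $\eta=\bar\pi-\underline\pi$, we require
$$\underline\pi-l\ge c,\qquad h-\bar\pi-\eta(1+1/p_0)\ge c. \tag{4}$$

Under (A), take $\lambda=p_0^4/20$ and $1+\bar\epsilon=5/p_0$. Then (4) holds with $l=a$, $\underline\pi=p_0^6/100$, $\bar\pi=p_0^2/4$ and $h=p_0$.

Under (B), fix $\lambda\in(ap_{(K)},p_{(K+1)})$. As $\rho,\bar\epsilon\to0$, we can take $l\to ap_{(K)}$, $\underline\pi,\bar\pi\to\lambda$ and $h\to p_{(K)}$. So (4) holds for small $\bar\epsilon$ and $\rho_0$.

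**A virtual cache.** Given any policy, define $A_t\in\{1,2\}$ as follows. Let $A_1=1$. Set $A_{t+1}=3-A_t$ if $R_t=A_t$ and this item belongs to $S_{t+1}$. Otherwise set $A_{t+1}=A_t$. The virtual cache $S_t^v$ holds the heavy items and item $3-A_t$. Over slots $t\le n$, let

- $Z$ count the slots with $S_t\ne S_t^v$;
- $F$ count the slots with $A_{t+1}\ne A_t$;
- $M_i$ count the slots with $R_t=A_t=i$.

Write $Y_i=\mathbb EM_i/p_i$.

**Lemma 4.** *Every policy satisfies*
$$Regret(n)\ge\lambda\,\mathbb E\sum_{t\le n}\omega_t(A_t)\frac{\mathbf 1(R_t=A_t)}{p_{A_t}}-\lambda\min_{i=1,2}\sum_{t\le n}\omega_t(i)+c\,\mathbb EZ-C.$$

*Proof.* The conditional expected cost of $S_t$ exceeds that of $S_t^v$ by the value of $S_t^v$ minus the value of $S_t$. The slots counted by $Z$ are of three types.

1. $S_t$ lacks $k\ge1$ heavy items. The excess is at least $kh+\underline\pi-(k+1)\bar\pi\ge h-\bar\pi-\eta$.
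2. $S_t$ holds all heavy items and neither member of the pair. The excess is at least $\underline\pi-l$.
3. $S_t$ consists of the heavy items and $A_t$. The excess is at least $-\eta$.

Let $Z_1,Z_2,Z_3$ count these types. Slot 1 is not of type 3.

Suppose slot $t+1$ is of type 3. A pair member requested and retained in slot $t$ would be $3-A_{t+1}$, which is absent from $S_{t+1}$. Hence $A_{t+1}=A_t\ne R_t$ and $A_t\in S_t$. So slot $t$ is of type 1, or it is of type 3 with $R_t\ne A_t$. It follows that $\mathbb EZ_3\le\mathbb EZ_1+(1-p_0)\mathbb EZ_3$, that is, $\mathbb EZ_3\le\mathbb EZ_1/p_0$. By (4), the total expected excess is at least $c\,\mathbb EZ$.

Now compare the virtual cache with the static cache holding the heavy items and $3-i$. Their costs on light items cancel. The static cost on item $i$ is $\lambda\sum_t\omega_t(i)+O(1)$, because the chain mixes geometrically. ∎

**Lemma 5.** *Let $m_{ij}$ be the mean time to reach $j$ from $i$ in at least one step, and let $\Gamma=m_{12}+m_{21}\in[2,2/p_0]$. Then*
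$$Y_1+Y_2=n-\tfrac12\rho\,\Gamma\,\mathbb EF+O(1).$$

*Proof.* Since $m_{ii}=1/p_i$, first-step analysis gives
$$\sum_kP_{jk}m_{ki}=m_{ji}-1+P_{ji}/p_i.$$
Apply this to the bounded potential $m_{R_{t-1},A_t}$. A change of $A_t$ from $i$ to $j$ occurs at a request for $i$, and adds $m_{ij}-1/p_i$ to the potential. The two directions alternate, so summing over $t$ gives
$$O(1)=-n+Y_1+Y_2+\tfrac12(\Gamma-1/p_1-1/p_2)\,\mathbb EF.$$
The commute-time identity [15, Corollary 2.8] states that $p_1\alpha_{12}\Gamma=p_2\alpha_{21}\Gamma=1$. Thus $\Gamma-1/p_1-1/p_2=\rho\Gamma$. ∎

**The case $\rho\ge0$.** Let $\epsilon=2\rho\Gamma+n^{-1/2}$. Under (A), $\epsilon\le\bar\epsilon$. Under (B), the same holds for small $\rho_0$ and large $n$, and bounded $n$ is covered by enlarging $C$.

Consider two instances, indexed by $\pm$, with $\omega_t(1)=1$ and $\omega_t(2)=(1+\epsilon)^{\pm1}$. For each $i$ we have $F\le2M_i+1$. Lemma 5 therefore gives $Y_1+Y_2\ge n-\epsilon Y_i/2-C$. Use $i=2$ in instance $+$ and $i=1$ in instance $-$. Lemma 4 then yields
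$$U\ge c\epsilon\,\mathbb E_+[M_2+Z],\qquad U\ge c\epsilon\,\mathbb E_-M_1, \tag{5}$$
where $U$ is $C$ plus the larger of the two regrets.

The observations differ only at misses on item 2. There are at most $M_2+Z$ of these, and each contributes at most $C\epsilon^2$ to the relative entropy. By the chain rule and (5), $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon U$.

Let $\mathcal E$ be the event that $A_t=2$ in at least $n/2$ slots. Then
$$\mathbb E_+M_2\ge\tfrac12p_0n\,\mathbb P_+[\mathcal E],\qquad \mathbb E_-M_1\ge\tfrac12p_0n\,\mathbb P_-[\mathcal E^c].$$
The Bretagnolle–Huber inequality, used also in [1], gives $\mathbb P_+[\mathcal E]+\mathbb P_-[\mathcal E^c]\ge\frac12e^{-\mathrm{KL}}$. Hence, for a large enough $C$, the number $y=C\epsilon U$ satisfies $ye^y\ge\epsilon^2n$. Since $ye^y\le e^{2y}-1$,
$$U\ge c\,\frac{\log(1+\epsilon^2n)}{\epsilon}\ge c\,\Lambda_\rho(n).$$
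The last step follows by treating $\rho\le n^{-1/2}$ and $\rho>n^{-1/2}$ separately.

**The case $\rho<0$.** Given a bandit loss table $\ell_t(i)\in[0,1]$, set $\omega_t(i)=1+\epsilon\ell_t(i)$, with $\epsilon\le\bar\epsilon$ chosen below. By geometric mixing,
$$\psi_t(j,i)=\sum_{s=t}^n\ell_s(i)\big((P^{s-t+1})_{ji}/p_i-1\big)$$
is bounded by $C$ in absolute value. The Markov property gives
$$\mathbb E\sum_{t\le n}\ell_t(A_t)\Big(\frac{\mathbf 1(R_t=A_t)}{p_{A_t}}-1\Big)=\mathbb E\sum_{t\le n}\big[\psi_t(R_{t-1},A_t)-\psi_{t+1}(R_t,A_t)\big].$$
The right side telescopes between changes of $A_t$, so it is at least $-C(1+\mathbb EF)$. Take $\epsilon=c|\rho|$ with $c$ small enough. Lemmas 4 and 5 now give
$$Regret(n)\ge\lambda\epsilon\Big(\mathbb E\Big[\sum_{t\le n}\ell_t(A_t)+F+3Z\Big]-\min_i\sum_{t\le n}\ell_t(i)\Big)-C. \tag{6}$$

A bandit player can simulate the requests and the caching policy. She plays $3-A_t$ if the policy misses that item in slot $t$, and plays $A_t$ otherwise. Whenever a pair member is missed, she sees its loss and can generate the required random cost. Her loss is at most $\sum_t\ell_t(A_t)+Z$, and she switches at most $F+2Z$ times. The supremum over $\ell$ of the parenthesis in (6) is thus at least $B_2(n)$. ∎

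## Appendix B: Proof of Lemma 1

Epochs start after a visit to item 1 and end at a stopping time at which the chain is at item 1. They are i.i.d. by the strong Markov property.

In every slot, each item has conditional probability at least $p_0$. Let $i$ lead and $j$ follow. The variable $G$ is geometric with parameter $\alpha_{ij}\ge p_0$. Hence
$$\mathbb P[\sigma_{ij}>s]\le\mathbb P[2G>p_0s/2]+\mathbb P[n_i(s)<p_0s/2]\le Ce^{-cs}.$$
The position $\sigma_{ji}$ is a sum of four waiting times, each dominated by a geometric variable with parameter $p_0$. A union bound over the pairs and one further waiting time give the tail bound for $T$.

Next, the requests from the start of the second run of $i$'s onward are independent of $G$. Let $G'$ be the length of that run. It has the law of $G$, so the leader's statistic $\zeta_{ij}=2G-(G+G')$ has mean zero.

For the follower, count the requests for $j$ from the start of that run. There is exactly one up to $\sigma_{ji}$. Up to $\sigma_{ij}$ there are $G-1$ gaps between consecutive requests for $i$, and each contains on average $\alpha_{ij}/\alpha_{ji}$ requests for $j$. So the follower's statistic $\zeta_{ji}$ has mean
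$$1-\frac{1-\alpha_{ij}}{\alpha_{ij}}\cdot\frac{\alpha_{ij}}{\alpha_{ji}}=-\frac{\rho_{ij}}{\alpha_{ji}}.$$
Each item is the follower with probability $1/2$. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal F_r$ be generated by the requests through $\tau_r$, the coins of earlier rounds, and the sets $H_s,H'_s$ for $s<r$. It determines $x_r$, $\tau_r$ and the event $\{r\le J\}$. Linking costs are discarded, and epoch lengths do not depend on the cache. Therefore, given $\mathcal F_r$, the sets $H_r,H'_r$ are independent draws from $\mu_{x_r}$, independent of future epochs.

Below, sums over $r$ run over $r\le J$, and $\approx$ means equality up to $C(1+D)$.

**Slow variation.** For independent $H,H'\sim\mu_x$, let $f_{ij}(x)$ be the probability that $i\in H\setminus H'$ is matched with $j\in H'\setminus H$. Exchanging $H$ and $H'$ preserves the matching, so
$$f_{ij}=f_{ji},\qquad \sum_{j\ne i}f_{ij}(x)=x(i)(1-x(i)). \tag{7}$$
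If $\theta$ changes by $\delta$ in $\ell_1$ norm, the logarithm of each weight in (2) changes by at most $2\delta$. The logarithms of $\mu_x(H)$, $f_{ij}(x)$ and $f_{ij}(x)/x(i)$ then change by at most $4\delta$, $8\delta$ and $9\delta$. Hence each of the $[0,1]$-valued sequences
$$1,\qquad x_r(i),\qquad f_{ij}(x_r),\qquad f_{ij}(x_r)/x_r(i) \tag{8}$$
has increments of size at most $9d_r$. Also, $\mu_{x_r}$ and $\mu_{x_{r+1}}$ are within total variation distance $4d_r$.

The next lemma shows that moving misses in time has little cumulative effect, however the costs oscillate. For a kernel $w=(w_s)_{s\ge1}$, write $\bar w=\sum_sw_s$ and $w[i,t]=\sum_sw_sX_{t+s}(i)$.

**Lemma 6.** *If $\sum_ss|w_s|\le C$ and $\xi_r$ is one of the sequences (8), then*
$$\mathbb E\sum_r\xi_r\,w[i,\tau_r]\approx\bar w\;\mathbb E\sum_r\xi_rX_{\tau_r+1}(i).$$

*Proof.* We begin with a standard renewal argument. Let $W$ be the length of a round, and set
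$$Q(z)=\sum_{s\ge0}\mathbb P[W>s]z^s,\qquad\text{so that}\qquad (1-z)Q(z)=1-\mathbb Ez^W.$$
By Lemma 1, $Q$ is analytic on a disc of radius greater than one, uniformly in $P$. The final wait of an epoch can last one slot or two, so $W$ takes two consecutive values with positive probability. Together with $Q(1)=\mathbb EW$, this shows that $Q$ has no zero in $|z|\le1$.

The coefficients of $Q$ are continuous in $P$, and the matrices with entries at least $p_0$ form a compact family. Thus $|Q|\ge c$ on a disc $|z|\le1+c$. By Cauchy's estimates, the coefficients of $1/Q$ have $\ell_1$ norm at most $C$.

Now write $\sum_sw_s(z^s-z)=(1-z)A(z)$. The coefficients of $A$ have $\ell_1$ norm at most $\sum_ss|w_s|$. Substitute the forward shift for $z$, and apply the operator $A/Q$ to the sequence $t\mapsto X_t(i)$. The result is a sequence $\Phi$ with $|\Phi|\le C$ and
$$w[i,t]-\bar wX_{t+1}(i)=\Phi(t)-\mathbb E\,\Phi(t+W).$$
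Since $\tau_{r+1}-\tau_r$ is independent of $\mathcal F_r$, the two sides of the lemma differ by $\mathbb E\sum_r\xi_r(\Phi(\tau_r)-\Phi(\tau_{r+1}))$. Summation by parts bounds this in absolute value by $C(2+9D)$. ∎

**The cost of one move.** Define the kernels
$$b_{i,s}=\mathbb P[s\le T,\ \text{request } s\text{ is }i],$$
$$w_{ij,s}=\mathbb P[s\le\sigma_{ij},\ \text{request }s\text{ is }i]-\mathbb P[s\le\sigma_{ji},\ \text{request }s\text{ is }i].$$
They decay exponentially in $s$, and $\bar w_{ij}=\mathbb E\zeta_{ij}$.

During a move, an item $i\in H\cap H'$ is missed throughout. If $i$ is loaded in place of $j$, it is missed through position $\sigma_{ij}$. If $i$ is evicted for $j$, it is missed after position $\sigma_{ji}$. Consider a move between independent draws from $\mu_x$, starting after slot $t$. By the symmetry in (7), its expected cost on item $i$ is
$$x(i)\,b_i[i,t]+\sum_{j\ne i}f_{ij}(x)\,w_{ij}[i,t]. \tag{9}$$
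Put
$$y_r(i)=X_{\tau_r+1}(i)\Big(\bar b_i+\sum_{j\ne i}\frac{f_{ij}(x_r)}{x_r(i)}\,\mathbb E\zeta_{ij}\Big).$$
Apply Lemma 6 to (9), with and without division by $x_r(i)$. This gives
$$\mathbb E\sum_rz_r(i)\approx\mathbb E\sum_ry_r(i),\qquad \mathbb E\sum_r\langle x_r,z_r\rangle\approx\mathbb E\sum_r\langle x_r,y_r\rangle. \tag{10}$$

**The policy's cost.** Initialization costs at most $\mathbb E\tau_1\le C$. Learning epoch $r$ costs exactly $\langle x_r,z_r\rangle$.

To evaluate linking epoch $r$, replace its target by a fresh draw from $\mu_{x_r}$. Conditionally on the preceding history, this changes the epoch's expected cost by at most $4d_r\mathbb ET$. Given $\mathcal F_r$, the two endpoints are now independent draws from $\mu_{x_r}$, independent of the length of the learning epoch. So (9) applies at $t=\tau_r$, with each kernel convolved with the law of $T$. Convolution preserves the total mass of a kernel. By Lemma 6, the linking epochs cost $\approx\mathbb E\sum_r\langle x_r,y_r\rangle$ in total. With (10), we obtain
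$$\text{expected policy cost}\approx2\,\mathbb E\sum_r\langle x_r,z_r\rangle. \tag{11}$$

**The comparator's cost.** Lemma 6 with $\xi_r=1$, applied to $b_i$ and to its convolution with the law of $T$, gives
$$\text{expected cost of }H^*\approx2\,\mathbb E\sum_r\sum_{i\in H^*}\bar b_iX_{\tau_r+1}(i). \tag{12}$$
For $r\le J$ we have $X_{\tau_r+1}(i)\ge a$. Lemma 1 gives $\mathbb E\zeta_{ij}\le-\rho/2$. By (7),
$$y_r(i)\le\bar b_iX_{\tau_r+1}(i)-\tfrac12a\rho\,(1-x_r(i)).$$
Sum over $i\in H^*$ and use (10) and (12). The expected cost of $H^*$ is at least
$$2\,\mathbb E\sum_r\langle\mathbf 1_{H^*},z_r\rangle+a\rho\,\mathbb E\sum_r\Delta_r-C(1+D).$$
Subtracting this from (11) proves the lemma. ∎

## Appendix D: Proof of Lemma 3

For a coordinate $x\in(0,1)$ with log-odds $\theta$, put
$$v=x(1-x),\qquad g=\frac{2x-1}{2\sqrt v}=\sinh(\theta/2).$$
Then $dg/d\theta=\frac12\cosh(\theta/2)=1/(4\sqrt v)$. Within distance one of $\theta$, this derivative shrinks by a factor of at most $e^{1/2}$. For any second point $\tilde x$, therefore,
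$$\min\{1,|\tilde\theta-\theta|\}\le7\sqrt v\,|\tilde g-g|. \tag{13}$$
The minimizer of $\langle L,x\rangle-\beta V(x)$ on $\mathcal X$ satisfies $g_i=(\nu-L_i)/\beta$ for a multiplier $\nu$.

**Adding an estimate.** Let $\tilde x_r$ minimize the objective (3) with $\langle z_r,x\rangle$ added. The multiplier rises by an amount in $[0,\|z_r\|_\infty]$, since otherwise all coordinates would move strictly in the same direction. Thus
$$-z_r(i)/\sqrt r\le\tilde g_i-g_i\le\|z_r\|_\infty/\sqrt r.$$
A decreasing coordinate satisfies $x-\tilde x\le x\min\{1,|\tilde\theta-\theta|\}$. With $v_i$ evaluated at $x_r$, (13) gives
$$\langle x_r-\tilde x_r,z_r\rangle\le\frac7{\sqrt r}\sum_i\sqrt{v_i}\,x_r(i)z_r(i)^2,\qquad \min\{1,\|\tilde\theta_r-\theta_r\|_1\}\le\frac{7V(x_r)\|z_r\|_\infty}{\sqrt r}. \tag{14}$$
We have $z_r(i)\le T\,\mathbf 1(i\in H_r\cup H'_r)/x_r(i)$, where the epoch length $T$ is independent of the two sets. Hence
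$$\mathbb E[z_r(i)\mid\mathcal F_r]\le2\,\mathbb ET,\qquad \mathbb E[x_r(i)z_r(i)^2\mid\mathcal F_r]\le2\,\mathbb ET^2.$$
Both right sides in (14) thus have conditional mean at most $CV(x_r)/\sqrt r$.

**Changing the regularization.** Keep $L$ fixed and differentiate with respect to $\log\beta$. Then $\dot g_i=k-g_i$ for a common value $k$, and $\dot x_i=4v_i^{3/2}\dot g_i$. The constraint $\sum_i\dot x_i=0$ gives
$$k=\frac{\sum_jv_j^{3/2}g_j}{\sum_jv_j^{3/2}}.$$
Since $|g_j|\le1/(2\sqrt{v_j})$,
$$|\dot\theta_i|=4\sqrt{v_i}\,|k-g_i|\le2+\frac{2\sqrt{v_i}\sum_jv_j}{\sum_jv_j^{3/2}}\le2+2N.$$
From $\tilde x_r$ to $x_{r+1}$, the quantity $\log\beta$ rises by at most $1/(2r)$. So $\|\theta_{r+1}-\tilde\theta_r\|_1\le C/r$. Together with (14), this gives
$$D\le C\,\mathbb E\sum_{r\le J}V(x_r)/\sqrt r+C\log(en).$$

**Estimated regret.** Apply the be-the-leader inequality [16, Lemma 3.1] to the alternating sequence of functions $-(\sqrt r-\sqrt{r-1})V$ and $\langle z_r,\cdot\rangle$. Its successive leaders are $x_1,\tilde x_1,x_2,\tilde x_2,\dots$. Since $V(\mathbf 1_{H^*})=0$,
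$$\sum_{r\le J}\langle\tilde x_r-\mathbf 1_{H^*},z_r\rangle\le\sum_{r\le J}V(x_r)/\sqrt r.$$
Adding the first bound in (14) shows that
$$\mathbb E\sum_{r\le J}\langle x_r-\mathbf 1_{H^*},z_r\rangle\le C\,\mathbb E\sum_{r\le J}V(x_r)/\sqrt r.$$
Finally,
$$\sum_iv_i\le\sum_{i\in H^*}(1-x_r(i))+\sum_{i\notin H^*}x_r(i)=2\Delta_r,$$
so $V(x_r)\le\sqrt{2N\Delta_r}$ by Cauchy–Schwarz. Both claims follow. ∎
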